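\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\begin{document}

\title{Optimal residual rates for asymptotically strictly pseudocontractive mappings and generalized equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of an asymptotically $\kappa$-strictly pseudocontractive mapping in a Hilbert space are needed to find an approximate fixed point. We propose a method that reaches the residual $N^{-1+o(1)}$ with $N$ evaluations, for every $\kappa<1$ and however slowly the sequence $k_n$ tends to $1$. The exponent is optimal, even for nonexpansive mappings. Under a logarithmic decay condition on $k_n-1$ the rate is $O(1/N)$. Without a decay condition, the factor $N^{o(1)}$ cannot be replaced by any prescribed subpolynomial function. If a generalized equilibrium problem is to be solved at the same time, the optimal rate becomes $\min_m(k_m-1+m/N)^{1/2}$ for nonincreasing $k_n$, and this can be arbitrarily slow.
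\end{abstract}

\section{Introduction}\label{intro}
Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. Fix $\kappa\in[0,1)$ and numbers $k_n\ge1$ with $k_n\to1$. A mapping $S:C\to C$ is \emph{asymptotically $\kappa$-strictly pseudocontractive} \cite{Liu} if
\begin{equation}\label{def}
\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(I-S^n)x-(I-S^n)y\|^2
\end{equation}
for all $x,y\in C$ and $n\ge1$. The case $\kappa=0$ gives the asymptotically nonexpansive mappings of Goebel and Kirk \cite{GK}. We write $F(S)$ for the fixed point set and put
$$\theta_n=\sup_{j\ge n}(k_j-1).$$
Our problem is to make the residual $\|z-Sz\|$ as small as possible with at most $N$ evaluations of $S$.

In 1991, Schu \cite{Schu} introduced the iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S^nx_n$$
for $\kappa=0$, under the condition $\sum(k_n-1)<\infty$. Kim and Xu \cite{KX} extended it to all $\kappa<1$. In 2016, Hieu \cite{Hieu} combined finitely many such mappings $S_j$ with generalized equilibrium problems (GEPs)
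\begin{equation}\label{gep}
\text{find }x\in C\text{ such that } f_i(x,y)+\langle A_ix,y-x\rangle\ge0\quad\forall y\in C.
\end{equation}
He proved the strong convergence of the parallel hybrid method
$$
\left\{\begin{array}{l}
\bar y_n=\text{the farthest from }x_n\text{ of the points }T^{f_i}_{r_n}(x_n-r_nA_ix_n),\\
\bar z_n=\text{the farthest from }x_n\text{ of }\alpha_nx_n+(1-\alpha_n)(\beta_n\bar y_n+(1-\beta_n)S_j^n\bar y_n),\\
C_{n+1}=\{v\in C_n:\|\bar z_n-v\|^2\le\|x_n-v\|^2+(k_n-1)(\|x_n\|+\omega)^2\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{array}\right.
$$
where $T_r^f$ is the resolvent of $f$ and $\omega$ bounds the norms of the solutions.

In these methods step $n$ costs $n$ evaluations of each mapping, and its analysis carries an error proportional to $k_n-1$. The best explicit bound known to us is due to Kohlenbach and Leu\c stean \cite[Corollary 3.11]{KL}. For $\kappa=0$, bounded $C$ and summable $k_n-1$, Schu's iteration finds an $\varepsilon$-fixed point within $O(\varepsilon^{-2})$ steps. This is a residual $O(N^{-1/4})$ after $N$ evaluations.

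For nonexpansive mappings, Halpern's iteration has residual $O(1/N)$ \cite{SS,Lieder}, and this is optimal \cite{PR}. Recent extensions to expansive mappings \cite{Dia,BCL} either stop at an accuracy determined by the Lipschitz constant of $S$, or require the expansion to shrink with the residual. Condition \eqref{def} provides no such control. For example, let $Sx=-\ell x$ for $x\ge0$ and $Sx=-x/\ell$ for $x<0$, where $\ell=(1+\kappa)/(1-\kappa)$. Then \eqref{def} holds with $k_n=1$, although every odd power has Lipschitz constant $\ell$ near the fixed point.

In this paper we prove the following, for a starting point within distance $1$ of a solution.
\begin{itemize}
\item[(i)] For every $\kappa<1$ and every $k_n\to1$, $N$ evaluations give the residual
$$O\Big(\frac1N\exp\Big(c\sum_{n\le N}\frac{\sqrt{\theta_n}}n\Big)\Big)=N^{-1+o(1)}.$$
Schu's condition gives $O(1/N)$. For $\kappa=0$, $\sqrt{\theta_n}$ can be replaced by $\theta_n$ (Theorems \ref{thm:main} and \ref{thm:zero}).
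\item[(ii)] The factor $N^{o(1)}$ is necessary (Theorem \ref{thm:lower}). In particular, for $\kappa=0$ and $k_n=1+\log^{-a}(n+1)$, the rate $1/N$ is attainable if $a>1$ and unattainable if $0<a<1$.
\item[(iii)] For the common solution problem of \cite{Hieu} with nonincreasing $k_n$, the optimal residual after $N$ parallel rounds is of order $\min_m(\theta_m+m/N)^{1/2}$. The lower bound needs only one mapping and one GEP (Theorems \ref{thm:family} and \ref{thm:familylower}).
\end{itemize}
Thus for $k_n=1+\log^{-3}(n+1)$, adding one equilibrium problem changes the optimal rate from $1/N$ to $(\log N)^{-3/2}$. The lower bounds concern deterministic algorithms in infinite dimension.

The main new tool is an error bound: the distance from a point to a long Abel mean of its orbit controls the whole corresponding piece of the orbit (Lemma \ref{lem:key}). Resolvents of ergodic means were used by Shimizu and Takahashi \cite{ST} to obtain convergence without rates. Our comparison of different time scales is in the spirit of K\=omura's work on nonexpansive semigroups \cite{Kom}.

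Section \ref{pre} fixes notation and records elementary facts. Section \ref{main} contains the algorithms and their analysis. Section \ref{ex} constructs the examples that give the lower bounds.

\section{Preliminaries}\label{pre}
Put $\gamma=1-\kappa$ and $L=(\kappa+\sqrt{1+\theta_1})/\gamma\ge1$. In Sections \ref{pre} and \ref{main}, $S$ satisfies \eqref{def}, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and $\theta_1$.

\begin{definition}
A mapping $V:C\to C$ has \emph{defect} $\eta\ge0$ if, for all $x,y\in C$,
\begin{equation}\label{defect}
2\langle (I-V)x-(I-V)y,x-y\rangle\ge\gamma\|(I-V)x-(I-V)y\|^2-\eta\|x-y\|^2.
\end{equation}
\end{definition}
Expanding squares shows that \eqref{def} says exactly that $S^n$ has defect $k_n-1$. It also shows that \eqref{defect} makes $\kappa I+\gamma V$ Lipschitz with constant $\sqrt{1+\gamma\eta}$. Hence every $S^n$ is $L$-Lipschitz. Dropping the term with $\gamma$ in \eqref{defect} gives
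\begin{equation}\label{three}
2\langle q-Vq,q-y\rangle\ge\|Vy-q\|^2-\|y-q\|^2-\|y-Vy\|^2-\eta\|y-q\|^2 .
\end{equation}

The following construction goes back to Browder \cite{Br}; see \cite{Dia} for its use with slightly expansive mappings.
\begin{lemma}\label{lem:res}
Let $V$ have defect $\eta$, let $\lambda>0$ satisfy $\lambda\eta\le1/2$, and put $t=\gamma/(\lambda+\gamma)$. For $x\in C$, the mapping $u\mapsto tx+(1-t)(\kappa u+\gamma Vu)$ is a $(1-t/2)$-contraction of $C$. Its fixed point $q=J^V_\lambda x$ satisfies $q+\lambda(q-Vq)=x$.
\end{lemma}
\begin{proof}
The Lipschitz constant is at most $(1-t)(1+\gamma\eta/2)\le1-t/2$, and $(1-t)\gamma/t=\lambda$.
\end{proof}

\begin{lemma}[\cite{KX}]\label{lem:demi}
If $x_i\in C$, $x_i\rightharpoonup p$ and $x_i-Sx_i\to0$, then $Sp=p$.
\end{lemma}
\begin{proof}
For fixed $n$ we have $x_i-S^nx_i\to0$. So \eqref{defect} gives $\gamma\|p-S^np\|^2\le\theta_n\sup_i\|x_i-p\|^2$. Thus $S^np\to p$, and continuity gives $Sp=p$.
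\end{proof}

For an integer $w\ge1$ put $\rho(x,w)=\max_{0\le j\le w}\|S^jx-x\|$. The uniform Lipschitz bound gives
\begin{equation}\label{rho}
\|S^jx-x\|\le L(1+j/w)\rho(x,w),\qquad \rho(y,w)\le\rho(x,w)+2L\|x-y\|.
\end{equation}
In particular, $\rho(x,w)\le2L\,d(x,F(S))$ if $F(S)\ne\emptyset$.

Let $W\ge2$ be an integer, and let $G$ be geometric with mean $W$, so that $\mathbb P(G=j)=W^{-1}(1-1/W)^{j-1}$ for $j\ge1$. Define the \emph{Abel mean} $M_W$ and related quantities by
$$M_Wx=\E S^Gx,\quad B_W=I-M_W,\quad\sigma_W(x)^2=\E\|S^Gx-x\|^2,\quad\bar\theta_W=\E(k_G-1).$$
Expectations are only a notation for weighted sums, which converge by \eqref{rho}. By Jensen's inequality, $M_W:C\to C$ has defect $\bar\theta_W$. The mapping $B_W$ is $2L$-Lipschitz. Splitting the range of $G$ dyadically gives
\begin{equation}\label{dyadic}
\bar\theta_{2^k}\le\sum_{i=0}^k2^{i-k}\theta_{2^i}\longrightarrow0\qquad(k\to\infty).
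\end{equation}

\begin{lemma}\label{lem:abel}
\begin{itemize}
\item[\rm(i)] If $f\ge0$ and $0\le d\le W$, then $\E[f(G);G>d]\le\E f(G+d)\le4\E f(G)$.
\item[\rm(ii)] $\|B_Wx\|\le\sigma_W(x)\lesssim\rho(x,W)\le(2+L)\sigma_W(x)$.
\item[\rm(iii)] Let $\tau$ be $0$ with probability $1/2$, and geometric with mean $2W$ otherwise. Then $\E B_W(S^\tau x)=\frac12B_{2W}x$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), note that $\E f(G+d)=(1-1/W)^{-d}\E[f(G);G>d]$.

The middle inequality in (ii) follows from \eqref{rho} and $\E G^2\le2W^2$. For the last one, take expectations in $\|S^jx-x\|\le\|S^{G+j}x-x\|+L\|S^Gx-x\|$ and use (i).

For (iii), write $\E s^G=1/(1+u)$ with $u=W(1/s-1)$. Then $\E s^\tau=(1+u)/(1+2u)$. So for independent $G$ and $\tau$, the sum $G+\tau$ is geometric with mean $2W$. Hence $\E B_W(S^\tau x)=\frac12(x+M_{2W}x)-M_{2W}x$.
\end{proof}

\section{Main results}\label{main}
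The first algorithm takes one approximate resolvent step for each of the Abel means $M_{2^{K-1}},M_{2^{K-2}},\dots$. The powers of $S$ are therefore long at the start and short at the end.

Let $W_0$ and $\lambda_0$ be the constants of Lemmas \ref{lem:key} and \ref{lem:half} below. Fix $k_*$ such that $2^{k_*}\ge W_0$ and $\bar\theta_{2^k}\le\lambda_0^{-2}$ for all $k\ge k_*$. These constants depend only on $\kappa$ and $\{k_n\}$.

\begin{algorithm}\label{alg1}
\textbf{Initialization.} Take $x_0\in C$ and an integer $K\ge k_*$. Put $z^K=x_0$ and $k=K-1$.

\noindent\textbf{Step 1.} If $k<k_*$, return $z^{k_*}$. Otherwise put
$$W=2^k,\qquad\lambda=\lambda_k=\min\{\lambda_0(K-k)^2,\lfloor\bar\theta_W^{-1/2}\rfloor\},\qquad t=\frac\gamma{\lambda+\gamma},$$
where $0^{-1/2}=\infty$. Let $\widetilde Mu=\E S^{\min\{G,\lambda W\}}u$, a finite convex combination of $Su,\dots,S^{\lambda W}u$.

\noindent\textbf{Step 2.} Starting from $u_0=z^{k+1}$, compute
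$$u_{j+1}=tu_0+(1-t)(\kappa u_j+\gamma\widetilde Mu_j),\qquad 0\le j<\lambda^2.$$

\noindent\textbf{Step 3.} Put $z^k=u_{\lambda^2}$, decrease $k$ by one and return to Step 1.
\end{algorithm}

We first bound the length of a resolvent step, without assuming that a fixed point is nearby. For $n=2^{2^i}$, $i\ge0$, put $\varphi(n)=(10L)^{i+1}$. This grows like a fixed power of $\log n$.

\begin{lemma}\label{lem:near}
Let $V=S^d$, $n=2^{2^i}$ and $n\theta_d\le1/2$. Then $\|J_n^Vx-x\|\le\varphi(n)\rho(x,nd)$ for all $x\in C$.
\end{lemma}
\begin{proof}
Put $q=J_n^Vx$, $D=\|q-x\|$ and $r=\rho(x,nd)$. Suppose that some orbit $y_j=V^jy$ satisfies
$$\|y_j-x\|\le R\quad(0\le j\le n),\qquad\sum_{j<n}\|y_j-y_{j+1}\|^2\le2R^2.$$
We claim that $D\le5R$. We may assume $D\ge R$. Sum \eqref{three} over $y_0,\dots,y_{n-1}$ and use $q-Vq=(x-q)/n$. This gives
$$-2D^2+2DR\ge(D-R)^2-(D+R)^2-2R^2-\tfrac12(D+R)^2 .$$
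Equivalently $(3D+R)(D-5R)\le0$, which proves the claim.

For $n=2$, apply the claim with $y=x$ and $R=Lr$. For larger $n$, take $y=J^V_{\sqrt n}x$. By induction $\|y-x\|\le\varphi(\sqrt n)r$, so $\|y-Vy\|\le\varphi(\sqrt n)r/\sqrt n$. Since every $V^j$ is $L$-Lipschitz, the claim applies with $R=2L\varphi(\sqrt n)r$.
\end{proof}

\begin{lemma}[Error bound]\label{lem:key}
There is $W_0\ge2$, depending only on $\kappa$ and $\{k_n\}$, such that
$$\rho(z,W)\lesssim\|B_Wz\|$$
for every $z\in C$ and every power of two $W\ge W_0$.
\end{lemma}
\begin{proof}
Let $n=2^{2^i}$ be large. It will be fixed at the end in terms of $\kappa$ and $\theta_1$, and the implied constants below do not depend on it. Choose $m$ with $\theta_m\le n^{-6}$. Choose $W_0\ge mn^4$ such that $\bar\theta_W\le1/n$ for all powers of two $W\ge W_0$.

By Lemma \ref{lem:abel}(ii), it suffices to prove $\sigma_W(z)\le n\|B_Wz\|$. Suppose that this fails. After rescaling the norm,
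$$\sigma_W(z)=1,\qquad\|B_Wz\|\le1/n,\qquad\rho(z,W)\lesssim1.$$
Write $B=B_W$, $z_j=S^jz$ and $\varphi=\varphi(n^2)$.

\emph{Part 1: the orbit of $z$ moves slowly.} Let $m\le d\le2W/n^2$, $V=S^d$ and $q=J_n^Vz$. By Lemma \ref{lem:near} and \eqref{rho},
$$\|q-z\|\lesssim\varphi,\qquad\rho(q,W)\lesssim\varphi,\qquad\|q-Vq\|\lesssim\varphi/n.$$
Apply \eqref{three} with $y=S^Gq$ and take expectations. Lemma \ref{lem:abel}(i) gives
$$\frac2n\langle Bq,q-z\rangle\le\E[\|S^Gq-q\|^2;G\le d]+L^2\|q-Vq\|^2+\theta_d\,\sigma_W(q)^2\lesssim\frac{\varphi^2}{n^2},$$
because $\mathbb P(G\le d)\le d/W\le2/n^2$.

Put $e_j=(q-S^jq)-(z-z_j)$. Averaging \eqref{defect} over the mappings $S^G$, we obtain
$$\gamma\E\|e_G\|^2\le2\langle Bq-Bz,q-z\rangle+\bar\theta_W\|q-z\|^2\lesssim\varphi^2/n.$$
Now $z_G-Vz_G=(S^Gq-S^GVq)+e_G-e_{G+d}$. So Lemma \ref{lem:abel}(i) yields
$$\E\|z_G-Vz_G\|^2\lesssim\varphi^2/n.$$
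Next apply \eqref{defect} for $V$ at the points $z$ and $z_G$:
\begin{align*}
\gamma\E\|(z-Vz)-(z_G-Vz_G)\|^2&\le2\langle z-Vz,Bz\rangle-2\E\langle z_G-Vz_G,z-z_G\rangle+\theta_d\\
&\lesssim\varphi/\sqrt n .
\end{align*}
Hence $\|z-z_d\|\lesssim\varphi n^{-1/4}$ whenever $m\le d\le2W/n^2$. For $j\le W/n^2$, both $m$ and $j+m$ lie in this range, and $\|z-z_j\|\le\|z-z_{j+m}\|+L\|z_m-z\|$. Therefore
\begin{equation}\label{slow}
\rho(z,W/n^2)\lesssim\varphi n^{-1/4}.
\end{equation}

\emph{Part 2: the powers of $S$ are almost nonexpansive on this orbit.} Now take $d=W/n^4\ge m$, $V=S^d$, $y=J^V_{n^2}z$ and $\delta=\varphi^2n^{-1/4}$. By \eqref{slow} and Lemma \ref{lem:near},
$$\|y-z\|\lesssim\delta,\qquad\|y-Vy\|\lesssim\delta/n^2.$$
So $V$ moves every point of the $S$-orbit of $y$ by $O(\delta/n^2)$. Applying \eqref{def} for $V$ repeatedly, we get, for $j\le n^5$ and $g\ge0$,
$$\|V^jS^gy-V^jy\|^2\le e^{1/n}\big(\|S^gy-y\|^2+O(j\delta^2/n^4)\big).$$
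Given $h\le nW$, take $j=\lfloor h/d\rfloor\le n^4h/W$. For every $g\ge0$,
$$\|z_{h+g}-V^jS^gy\|\le L\|z_{h-jd}-y\|\lesssim\delta .$$
It follows that $\|z_{h+g}-z_h\|\le e^{1/n}\|z_g-z\|+O(\delta\sqrt{1+h/W})$. Consequently
\begin{equation}\label{almost}
\sigma_W(z_h)\le e^{1/n}+O\big(\delta\sqrt{1+h/W}\big)\qquad(h\le nW).
\end{equation}
For all $h$ we also have $\sigma_W(z_h)\le L$.

\emph{Part 3: the contradiction.} Let $G'$ be an independent copy of $G$, and let $h=\min\{G,G'\}$. Given $h$ and the event $G\ne G'$, the difference $|G-G'|$ is geometric with mean $W$. Moreover $\E h\le W$ and $\mathbb P(h>nW)\le e^{-n}$. By \eqref{almost},
$$2(1-\|Bz\|^2)=\E\|z_G-z_{G'}\|^2\le\E\,\sigma_W(z_h)^2\le\big(e^{1/n}+O(\delta)\big)^2+L^2e^{-n}.$$
The left side is at least $2-2/n^2$. The right side tends to $1$ as $n\to\infty$, since $\delta\to0$. This is a contradiction for a suitable $n$ depending only on $\kappa$ and $\theta_1$.
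\end{proof}

\begin{lemma}\label{lem:half}
There is an integer $\lambda_0\ge2$, depending only on $\kappa$ and $\theta_1$, with the following property. Let $W\ge W_0$ be a power of two, and let $\lambda\ge\lambda_0$ be an integer with $\lambda^2\bar\theta_W\le1$. If Step 2 of Algorithm \ref{alg1} starts at $z$ and ends at $u$, then
$$\|B_Wu\|\le\min\Big\{\frac34,\ \frac12+O\Big(\frac1\lambda\Big)\Big\}\|B_{2W}z\|,\qquad\|u-z\|\lesssim\lambda\|B_{2W}z\|.$$
\end{lemma}
\begin{proof}
Put $B=B_W$ and $q=J_\lambda^{M_W}z$, so that $q=z-\lambda Bq$. Let $a=\|Bq\|$ and $b=\frac12\|B_{2W}z\|$. Let $y=S^\tau z$ with $\tau$ as in Lemma \ref{lem:abel}(iii). Lemma \ref{lem:key}, used at $2W$, gives
$$\E\|z-y\|^2\lesssim b^2,\qquad\|By\|\le L\sigma_W(z)\lesssim b.$$
Also $\|\E By\|=b$. Since $M_W$ has defect $\bar\theta_W$,
$$2\langle Bq-By,-\lambda Bq+z-y\rangle\ge-\bar\theta_W\|-\lambda Bq+z-y\|^2 .$$
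Taking expectations, we find
$$\lambda a(a-b)\lesssim(a+b)b+\bar\theta_W(\lambda^2a^2+b^2).$$
If $a>b$, the right side is $O(a^2)$, so $a-b\lesssim a/\lambda$. Thus $a\le(1+O(1/\lambda))b$ in all cases, provided $\lambda_0$ is large.

It remains to compare $u$ with $q$. For $v\in C$, the lack of memory of $G$ and Lemma \ref{lem:key} give
$$\|M_Wv-\widetilde Mv\|\le e^{-\lambda}L\sigma_W(v)\lesssim e^{-\lambda}\|Bv\|\lesssim e^{-\lambda}(a+\|v-q\|).$$
Since $t\ge\gamma/(2\lambda)$, Lemma \ref{lem:res} implies, for large $\lambda_0$, that
$$\|u_{j+1}-q\|\le(1-t/4)\|u_j-q\|+O(e^{-\lambda}a).$$
As $\|u_0-q\|=\lambda a$, we obtain
$$\|u-q\|\lesssim(\lambda e^{-\gamma\lambda/8}+\lambda e^{-\lambda})a\lesssim a/\lambda.$$
Finally, $\|Bu\|\le a+2L\|u-q\|$ and $\|u-z\|\le\lambda a+\|u-q\|$. Enlarging $\lambda_0$ once more gives the bound $3/4$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $S:C\to C$ be asymptotically $\kappa$-strictly pseudocontractive, $x_0\in C$ and $N\ge1$. Run Algorithm \ref{alg1} with the largest $K\ge k_*$ that needs at most $N$ evaluations of $S$. Its output $z$ satisfies
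$$\|z-Sz\|\le c'\,\frac{\rho(x_0,N)}N\exp\Big(c\sum_{n\le N}\frac{\sqrt{\theta_n}}n\Big),\qquad\|z-x_0\|\le c\,\rho(x_0,N).$$
Here $c$ depends only on $\kappa$ and $\theta_1$, and $c'$ only on $\kappa$ and $\{k_n\}$. In particular, if $F(S)\neq\emptyset$, then
$$\|z-Sz\|\le N^{-1+o(1)}\,d(x_0,F(S)),$$
uniformly in $H$, $C$, $S$ and $x_0$. The exponential factor can be omitted if $\sum\sqrt{\theta_n}/n<\infty$ or if $\sum(k_n-1)<\infty$.
\end{theorem}
\begin{proof}
Stage $k$ costs $\lambda_k^32^k$ evaluations. If $K>k_*$, the total cost lies between $2^K$ and $\lambda_0^32^K\sum_{i\ge1}i^62^{-i}\lesssim2^K$. If the largest admissible $K$ is $k_*$, then $N\lesssim2^{k_*}$ and $z=x_0$, so the assertions are trivial. Otherwise $2^K\le N\lesssim2^K$.

Lemma \ref{lem:half} applies at every stage, and $1/\lambda_k\le(K-k)^{-2}+2\bar\theta_{2^k}^{1/2}$. Together with Lemmas \ref{lem:key} and \ref{lem:abel}(ii), this gives
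$$\|z-Sz\|\le\rho(z,2^{k_*})\lesssim\|B_{2^{k_*}}z\|\lesssim2^{k_*-K}\exp\Big(O\Big(\sum_{k=k_*}^{K-1}\bar\theta_{2^k}^{1/2}\Big)\Big)\rho(x_0,N).$$
By \eqref{dyadic} and the monotonicity of $\theta_n$,
$$\sum_{k=k_*}^{K-1}\bar\theta_{2^k}^{1/2}\le4\sum_{i<K}\sqrt{\theta_{2^i}}\le8\sum_{n\le N}\frac{\sqrt{\theta_n}}n=o(\log N).$$
If $\sum(k_n-1)<\infty$, then $\bar\theta_W\le W^{-1}\sum(k_n-1)$, and the sum on the left is bounded.

Lemma \ref{lem:half} also gives $\|z-x_0\|\lesssim\sum_{i\ge1}i^2(3/4)^{i}\rho(x_0,N)\lesssim\rho(x_0,N)$.
\end{proof}

The estimates of Theorem \ref{thm:main} do not presuppose a fixed point, so they also give an existence result. Fixed point theorems for uniformly Lipschitzian mappings need a small Lipschitz constant (see \cite{Ma}), whereas here $L$ is arbitrary.

\begin{corollary}
An asymptotically $\kappa$-strictly pseudocontractive mapping $S:C\to C$ has a fixed point if and only if it has a bounded orbit. In that case $d(x,F(S))\lesssim\sup_n\|S^nx-x\|$ for all $x\in C$.
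\end{corollary}
\begin{proof}
If there is a fixed point, all orbits are bounded by \eqref{rho}. Conversely, let the orbit of $x$ be bounded. The outputs for $x_0=x$ stay within $c\sup_n\|S^nx-x\|$ of $x$, and their residuals tend to $0$ as $N\to\infty$. Apply Lemma \ref{lem:demi} to a weakly convergent subsequence.
\end{proof}

\begin{corollary}\label{cor:strong}
Let $y_N\in C$ and $y_N\to p\in F(S)$. Let $z_N$ be the output in Theorem \ref{thm:main} for the starting point $y_N$. Then $z_N\to p$ strongly and $\|z_N-Sz_N\|\le N^{-1+o(1)}$. Under either summability condition of that theorem, $\|z_N-Sz_N\|=o(1/N)$.
\end{corollary}
\begin{proof}
By \eqref{rho}, $\rho(y_N,N)\le2L\|y_N-p\|\to0$.
\end{proof}

For instance, if $F(S)$ is nonempty and bounded, let $y_N$ be the last iterate that the method of \cite{Hieu}, applied to $S$ alone, reaches within $N$ evaluations. Corollary \ref{cor:strong} then gives both the rate and strong convergence to $P_{F(S)}x_0$, with $2N$ evaluations.

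For $\kappa=0$, restarted Ces\`aro means give a simpler method and a sharper bound. The analysis uses the variance identity familiar from the theory of uniformly Lipschitzian semigroups \cite{IT}.

\begin{algorithm}\label{alg2}
\textbf{Initialization.} Take $x_0\in C$ and an integer $K\ge0$. Put $z=x_0$, $w=2^K$ and $i=1$.

\noindent\textbf{Step 1.} If $w<16L$, return $z$. Otherwise put $M=2i^2$, and compute $z_j=S^jz$ for $j\le(M+1)w$ and $r=\rho(z,w)$. If $r=0$, return $z$.

\noindent\textbf{Step 2.} For $0\le t\le Mw$ put
$$u_t=\frac1w\sum_{j=0}^{w-1}z_{t+j},\qquad\nu_t=\frac1w\sum_{j=0}^{w-1}\|z_{t+j}-u_t\|^2.$$
Select $t$ maximizing $\nu_t+2L^2r^2t/(Mw)$.

\noindent\textbf{Step 3.} Replace $(z,w,i)$ by $(u_t,w/2,i+1)$ and return to Step 1.
\end{algorithm}

\begin{theorem}\label{thm:zero}
Let $\kappa=0$. For a suitable $K=K(N)$, Algorithm \ref{alg2} uses at most $N$ evaluations and returns $z$ with
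$$\|z-Sz\|\lesssim\frac{\rho(x_0,N)}N\exp\Big(O\Big(\sum_{n\le N}\frac{\theta_n}n\Big)\Big).$$
In particular, the rate is of order $1/N$ whenever $\sum\theta_n/n<\infty$.
\end{theorem}
\begin{proof}
Consider one stage, with the selected $t$ and $u=u_t$. Since $0\le\nu_s\le L^2r^2$ for all $s$, comparison with the index $Mw$ shows that $t\ge Mw/2\ge w$.

Let $1\le j\le w/2$. Maximality gives $\nu_{t-j}\le\nu_t+L^2r^2/M$. From $u_{s+1}-u_s=(z_{s+w}-z_s)/w$ and $t-j\ge j$ we get $\|u-u_{t-j}\|\le(j/w)\sqrt{1+\theta_j}\,r$. Averaging \eqref{def} for $S^j$ over the pairs $(u,z_{t-j+l})$, $0\le l<w$, gives
$$\|S^ju-u\|^2+\nu_t\le(1+\theta_j)\big(\|u-u_{t-j}\|^2+\nu_{t-j}\big).$$
Hence
\begin{equation}\label{ces}
\|S^ju-u\|^2\le\big((j/w)^2+O(\theta_j+1/M)\big)r^2.
\end{equation}
Put $m=\lceil w/(16L)\rceil\le w/(8L)$ and $\epsilon=\theta_m+1/M$. For $m\le j\le w/2$, the right side of \eqref{ces} is at most $(1/4+O(\epsilon))r^2$. For $j<m$,
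$$\|S^ju-u\|\le\|S^{j+m}u-u\|+L\|S^mu-u\|\le\big(3/8+O(\sqrt\epsilon)\big)r\le\big(1/2+O(\epsilon)\big)r.$$
Thus $\rho(u,w/2)\le\frac12(1+O(\epsilon))\rho(z,w)$.

The total cost is at most $c2^K$ for an absolute constant $c\ge1$. Take the largest $K$ with $c2^K\le N$, or $K=0$ if there is none. The sum of $\epsilon$ over all stages is at most $1+\sum_{i<K}\theta_{2^i}\le1+2\sum_{n\le N}\theta_n/n$. Multiplying the estimates for the stages proves the theorem.
\end{proof}

We now turn to the common solution problem of \cite{Hieu}. Let $S_j$ be finitely many mappings satisfying \eqref{def}. In the finitely many problems \eqref{gep}, let $A_i$ be $\alpha$-inverse strongly monotone. Let $f_i$ be monotone, zero on the diagonal, upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second.

By \cite{CH}, for $r>0$ and $x\in H$ there is a unique point $z=T_r^{f_i}x\in C$ with $f_i(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$, and $T_r^{f_i}$ is nonexpansive. So for $0<r<2\alpha$, the mapping $T_r^{f_i}(I-rA_i)$ is nonexpansive, and its fixed points are the solutions of \eqref{gep}. In particular it satisfies \eqref{def}.

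We add these mappings to the family $\{S_j\}$ and put $F=\bigcap_jF(S_j)$. In one \emph{round}, every mapping of the family may be evaluated at one point. Let
$$\Delta_N=\min\Big\{1,\ \min_{m\ge1}\Big(\theta_m+\frac mN\Big)\Big\}.$$
The upper bound follows from the farthest element rule of \cite{Hieu}, used with a fixed power.

\begin{theorem}\label{thm:family}
If $F\ne\emptyset$, then $N$ rounds suffice to find $z\in C$ with
$$\max_j\|z-S_jz\|\lesssim\sqrt{\Delta_N}\;d(x_0,F).$$
\end{theorem}
\begin{proof}
If $\Delta_N>1/2$, take $z=x_0$. Otherwise let $m$ attain the minimum. For $0\le i<\lfloor N/(m+1)\rfloor$, let $y_i$ be the farthest from $x_i$ of all the points $S_j^mx_i$ and $S_j^{m+1}x_i$, and put $x_{i+1}=x_i-\frac\gamma2(x_i-y_i)$. Each step takes $m+1$ rounds. For $p\in F$, \eqref{defect} gives
$$\|x_{i+1}-p\|^2\le(1+\theta_m)\|x_i-p\|^2-\tfrac14\gamma^2\|x_i-y_i\|^2.$$
Let $l=\lfloor\min\{N/(m+1),1/\theta_m\}\rfloor\ge1$. Then $\gamma^2\sum_{i<l}\|x_i-y_i\|^2\le4e\|x_0-p\|^2$, and $1/l\lesssim\Delta_N$.

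Return the point $z=x_i$ with the smallest $\|x_i-y_i\|$. The claim follows from
$$\|z-S_jz\|\le\|z-S_j^{m+1}z\|+L\|S_j^mz-z\|\le(1+L)\|x_i-y_i\|.\qedhere$$
\end{proof}

\section{Examples and lower bounds}\label{ex}
In this section $C=H$ is separable and infinite-dimensional, $x_0=0$, and $k_n=1+\theta_n$ is nonincreasing. Algorithms are deterministic. They may know $N$ and $\{k_n\}$ and may query arbitrary points. All implied constants are absolute. The examples satisfy \eqref{def} with $\kappa=0$, hence with every $\kappa$.

We start from a standard resisting oracle (cf.\ \cite{NY,PR}). Let $p\ge N+1$, $q=1-1/p$ and $h=1/(2\sqrt p)$. For orthonormal $e_1,\dots,e_p\in\ell^2$ put
\begin{equation}\label{chain}
U_0x=he_1+q\sum_{i<p}\langle x,e_i\rangle e_{i+1}.
\end{equation}
This is a $q$-contraction. Its fixed point $x^*=h\sum_iq^{i-1}e_i$ has norm at most $1/2$.

\begin{lemma}\label{lem:chain}
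Suppose that a deterministic procedure generates $x^1,\dots,x^{N+1}\in\ell^2$, each from the values of $U_0$ at the earlier points. The vectors $e_j$ can be chosen so that $e_j\perp x^i$ whenever $j\ge i$. For this choice, $\|x^{N+1}-U_0x^{N+1}\|\ge1/(2ep)$.
\end{lemma}
\begin{proof}
When $x^i$ has been generated, choose $e_i$ orthogonal to $x^1,\dots,x^i$ and to $e_1,\dots,e_{i-1}$. Answer with $he_1+q\sum_{j<i}\langle x^i,e_j\rangle e_{j+1}$. At the end, choose the remaining $e_j$ orthogonal to all previous vectors. The answers then agree with \eqref{chain}.

For $x=x^{N+1}$ we have $\sum_iq^{p-i}\langle U_0x-x,e_i\rangle=q^{p-1}h-\langle x,e_p\rangle\ge h/e$. Apply the Cauchy--Schwarz inequality.
\end{proof}

To enlarge this residual we corrugate the space repeatedly at finer and finer scales, in the manner of Nash \cite{Nash}. Each corrugation lengthens all small displacements by a fixed factor. The difficulty is to keep the Lipschitz constants from multiplying as well. For this we add a coordinate along which the corrugation can be switched off.

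Fix $0<\eta\le\eta_0$, where $\eta_0\le1/64$ is a small absolute constant. Call a nonempty closed set $X$ in a Hilbert space \emph{$w$-flat} if
$$d((1-t)x+ty,X)\le t(1-t)\|x-y\|^2/w\qquad(x,y\in X,\ 0\le t\le1).$$
The first assertion below is a standard property of sets of positive reach \cite{Fed}.

\begin{lemma}\label{lem:flat}
Let $X$ be $w$-flat. On $\{u:d(u,X)<\eta w\}$ there is a unique nearest point $Pu\in X$, and $P$ is $(1+O(\eta))$-Lipschitz there. Moreover, there is a $(1+O(\eta))$-Lipschitz mapping $Q$ of the whole space such that $d(Qu,X)\le d(u,X)$ and
$$Qu=Pu\ \text{ if }d(u,X)\le\eta^2w/4,\qquad Qu=u\ \text{ if }d(u,X)\ge\eta w/2.$$
\end{lemma}
\begin{proof}
Let $d=d(u,X)<\eta w$. For $x,y\in X$, flatness gives $\|u-(x+y)/2\|^2\ge d^2-\eta\|x-y\|^2/2$. By the parallelogram law every minimizing sequence is Cauchy, so $Pu$ exists and is unique.

For $y\in X$ we also have $\|u-Pu-t(y-Pu)\|\ge d-t\|y-Pu\|^2/w$. Letting $t\to0$ gives
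\begin{equation}\label{normal}
\langle u-Pu,y-Pu\rangle\le\eta\|y-Pu\|^2.
\end{equation}
Let $g$ be the radial mapping that changes the length $s$ of a vector to $\min\{s,(1+\eta)(s-\eta^2w/4)_+\}$. It is $(1+\eta)$-Lipschitz and fixes all vectors of length at least $\eta w/2$. Put $Qu=Pu+g(u-Pu)$ if $d(u,X)<\eta w$, and $Qu=u$ otherwise.

For $u,u'$ at distance less than $\eta w$ from $X$, put
$$a=Pu-Pu',\qquad b=(u-u')-a,\qquad b'=g(u-Pu)-g(u'-Pu').$$
Since $g$ multiplies each vector by a number in $[0,1]$, \eqref{normal} shows that both $\langle a,b\rangle$ and $\langle a,b-b'\rangle$ are at least $-2\eta\|a\|^2$. Hence
$$(1-4\eta)\|a\|^2+\|b\|^2\le\|u-u'\|^2,\qquad\|a+b'\|^2\le\|u-u'\|^2+4\eta\|a\|^2+3\eta\|b\|^2.$$
This proves the Lipschitz bounds on this open set. As $Q=I$ on the open set $d(u,X)>\eta w/2$, the bound for $Q$ holds locally everywhere, and therefore globally.
\end{proof}

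Call $(H,X,\Pi)$ \emph{admissible at scale $w$} if $X\subset H$ is $w$-flat and $\Pi:H\to X$ is a $(1+c_0\eta)$-Lipschitz retraction that equals $P$ wherever $d(\cdot,X)\le\eta^2w/4$. The absolute constant $c_0$ is fixed in the next proof.

\begin{lemma}\label{lem:lift}
Let $(H,X,\Pi)$ be admissible at scale $w$, and let $v=\eta^3w/4$. There are a triple $(H',X',\Pi')$, admissible at scale $v$, and a bijection $\Gamma:X\times[-v,v]\to X'$ with $\|\Gamma(x,0)\|\le\|x\|+v$, such that the following holds.

Let $U:X\to X$ have squared Lipschitz constant at most $1-\beta$, where $0<\beta\le1$. Define
$$U'\Gamma(x,\zeta)=\Gamma\big(Ux,-\sqrt{1-\beta/2}\,\zeta\big).$$
Then $U'$ has squared Lipschitz constant at most $1-\beta/4$, and every $u=\Gamma(x,\zeta)$ satisfies
\begin{equation}\label{gain}
\|u-U'u\|\ge\min\big\{v/2,\ \sqrt{1+\eta/2}\,\|x-Ux\|\big\}.
\end{equation}
\end{lemma}
\begin{proof}
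\emph{The set.} By Schoenberg's theorem \cite{Sch}, there is a mapping $\Phi$ from $H$ to a separable Hilbert space $\mathcal F$ with $\langle\Phi(x),\Phi(y)\rangle=e^{-\|x-y\|^2/2}$. Along a line traversed at unit speed, its first two derivatives have norms $1$ and $\sqrt3$. On $H\times[-v,v]$ put
$$b(\zeta)=\sqrt\eta\,(v-\zeta^2/v),\qquad\Gamma(x,\zeta)=\big(x,\zeta,b(\zeta)\Phi(x/v)\big)\in H'=H\oplus\mathbb R\oplus\mathcal F.$$
Then
\begin{align}
\|\Gamma(x,\zeta)-\Gamma(y,\xi)\|^2={}&\|x-y\|^2+(\zeta-\xi)^2+(b(\zeta)-b(\xi))^2\nonumber\\
&+2b(\zeta)b(\xi)\big(1-e^{-\|x-y\|^2/(2v^2)}\big).\label{dist}
\end{align}
So $\Gamma$ multiplies squared distances by a factor between $1$ and $1+4\eta$. Its second derivative along unit speed segments has norm at most $(6+\sqrt3)\sqrt\eta/v\le1/v$. The closed set $X'=\Gamma(X\times[-v,v])$ therefore satisfies the flatness inequality with the coefficient $1/(2v)+2/w\le1/v$. Thus it is $v$-flat.

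\emph{The retraction.} Let $s=\eta^2w/4$, so that $v=\eta s$. Let $\chi(x)=\min\{1,2d(x,X)/s\}$, and let $\pi$ be the projection of $\mathbb R$ onto $[-v,v]$. The mapping
$$R(x,\zeta,y)=\Gamma\big(\Pi x,\ (1-\chi(x))\pi(\zeta)+\chi(x)v\big)$$
is a retraction of $H'$ onto $X'$. The second argument of $\Gamma$ here is $1$-Lipschitz in $\zeta$ and $4\eta$-Lipschitz in $x$. We use two open sets that cover $H'$.
\begin{itemize}
\item Where $d(x,X)<s$, we have $\Pi=P$. So $R$ is $(1+O(\eta))$-Lipschitz there, with an implied constant independent of $c_0$.
\item Where $d(x,X)>s/2$, we have $R(x,\zeta,y)=(\Pi x,v,0)$. So $R$ is $(1+c_0\eta)$-Lipschitz there.
\end{itemize}
Let $Q$ be given by Lemma \ref{lem:flat} for the $v$-flat set $X'$, and put $\Pi'=RQ$. The open set $d(\cdot,X')<\eta v$ is invariant under $Q$ and lies in the first of the two sets above. On it, $\Pi'$ is $(1+O(\eta))$-Lipschitz, again independently of $c_0$. On the open set $d(\cdot,X')>\eta v/2$ we have $\Pi'=R$.

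Fix $c_0$ larger than these implied constants. Then $\Pi'$ is locally, and hence globally, $(1+c_0\eta)$-Lipschitz. It is the nearest point mapping wherever $d(\cdot,X')\le\eta^2v/4$.

\emph{The mapping $U'$.} Consider the four terms of \eqref{dist} when $U'$ is applied to both points. The first drops by at least $\beta\|x-y\|^2$, the second drops by $\frac\beta2(\zeta-\xi)^2$, and the third does not increase. The product $b(\zeta)b(\xi)$ grows by at most $\eta\beta v^2$, so the fourth term grows by at most $\eta\beta\|x-y\|^2$. The total decrease is at least $\frac\beta2(\|x-y\|^2+(\zeta-\xi)^2)$. This is at least $\beta/4$ times \eqref{dist}.

Finally, put $\delta=\|x-Ux\|$. If $|\zeta|\ge v/2$ or $\delta\ge v/2$, then $\|u-U'u\|\ge v/2$. Otherwise the fourth term of \eqref{dist} for the pair $u,U'u$ is at least $\frac9{16}\cdot\frac{15}{16}\eta\delta^2\ge\eta\delta^2/2$. This proves \eqref{gain}.
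\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $N$. For every algorithm using $N$ evaluations, there is an asymptotically nonexpansive mapping $S$, with the sequence $\{k_n\}$ and a fixed point in the unit ball, on which the output $z$ satisfies
$$\|z-Sz\|\ge\frac cN\exp\Big(\frac{c\,\theta\log N}{\log(1/\theta)}\Big),\qquad\theta=\theta_{N^2}.$$
If $\theta=0$, the exponential is read as $1$.
\end{theorem}
\begin{proof}
Take $p=N+1$ in \eqref{chain}. If $\theta=0$, use $S=U_0$ and Lemma \ref{lem:chain}. Otherwise put
$$\eta=\frac\theta{3c_0},\qquad l=\Big\lfloor\frac{\log N}{2\log(4/\eta^3)}\Big\rfloor .$$
For large $N$ we have $\theta\le1/2$ and $\eta\le\eta_0$.

The triple $(\ell^2,\ell^2,I)$ is admissible at scale $1$. Apply Lemma \ref{lem:lift} $l$ times, starting with $U_0$ and $\beta=1/p$. We obtain a triple $(H,X,\Pi)$, independent of the vectors $e_i$, at the scale $w=(\eta^3/4)^l\ge N^{-1/2}$. We also obtain a contraction $U:X\to X$. Since $4^l\le\sqrt N$, its squared Lipschitz constant is at most $1-1/(2N^{3/2})$. Its fixed point has norm at most $\frac12+\sum_{i\ge1}(\eta^3/4)^i\le1$.

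Put $S=U\Pi$. Then $S^n=U^n\Pi$, and the squared Lipschitz constant of $S^n$ is at most
$$(1+\theta)\exp\big(-n/(2N^{3/2})\big).$$
This is at most $1+\theta_n$ for $n\le N^2$, and at most $1$ for $n>N^2$. So $S$ satisfies \eqref{def} with $\kappa=0$.

Evaluating $S$ at $u$ requires one evaluation of $U_0$, at the component of $\Pi u$ in the original space $\ell^2$. By Lemma \ref{lem:chain}, we can choose the $e_i$ so that the corresponding component $x$ of $\Pi z$ has $\|x-U_0x\|\ge1/(12N)$. Iterating \eqref{gain} gives
$$\|\Pi z-U\Pi z\|\ge\min\Big\{\frac w2,\frac{(1+\eta/2)^{l/2}}{12N}\Big\}=\frac{(1+\eta/2)^{l/2}}{12N},$$
where we used $(1+\eta/2)^{l/2}\le4^l\le\sqrt N$. Finally, $\|\Pi z-U\Pi z\|=\|\Pi z-\Pi Sz\|\le2\|z-Sz\|$. Substituting the values of $\eta$ and $l$ completes the proof.
\end{proof}

Let $E_N$ be the infimum, over algorithms using $N$ evaluations, of the worst residual on the mappings that satisfy \eqref{def} and have a fixed point in the unit ball.

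\begin{corollary}\label{cor:rates}
\begin{itemize}
\item[\rm(i)] $E_N=N^{-1+o(1)}$ for every $\kappa<1$ and every $k_n\downarrow1$.
\item[\rm(ii)] For every function $\omega(N)=N^{o(1)}$ there is a sequence $k_n\downarrow1$ such that $E_N\ge\omega(N)/N$ for all large $N$, even when $\kappa=0$.
\item[\rm(iii)] Let $\kappa=0$ and $\theta_n=\log^{-a}(n+1)$. If $a>1$, then $E_N$ is of exact order $1/N$. If $0<a<1$, then $E_N=N^{-1}\exp\big((\log N)^{1-a+o(1)}\big)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), combine Theorems \ref{thm:main} and \ref{thm:lower}. For (ii), let $\theta_n$ decrease slowly enough in Theorem \ref{thm:lower}; this is possible because $\log\omega(N)/\log N\to0$. For (iii), combine Theorems \ref{thm:zero} and \ref{thm:lower}.
\end{proof}

Our last example shows that Theorem \ref{thm:family} is sharp up to a constant factor for every nonincreasing sequence $\{k_n\}$.

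\begin{theorem}\label{thm:familylower}
For every algorithm using $N\ge1$ rounds, there are one GEP and one affine asymptotically nonexpansive mapping $S$ with the sequence $\{k_n\}$ that have a common solution in the unit ball, and on which the output $z$ satisfies
$$\max\big\{\|z-Sz\|,\ \|z-T_1^f(z-Az)\|\big\}\ge\sqrt{\Delta_N}/32.$$
\end{theorem}
\begin{proof}
Let $H=\ell^2\oplus\mathbb R$, $f=0$ and $A(x,t)=(0,t)$. Then $A$ is $1$-inverse strongly monotone and $T_1^f(I-A)(x,t)=(x,0)$. Take $p=2(N+1)$ in \eqref{chain}, and put
$$u=\frac1{\sqrt{N+1}}\sum_{i>N+1}e_i,\qquad\epsilon=\tfrac12\sqrt{\Delta_N},\qquad S(x,t)=\big(U_0x,\ \epsilon\langle x-x^*,u\rangle\big).$$
The point $(x^*,0)$ is a common solution. The squared Lipschitz constant of $S^n$ is at most
$$q^{2n}+\epsilon^2\le1-\tfrac14\min\{1,n/N\}+\tfrac14\Delta_N\le1+\theta_n.$$

The number $\mu=\langle x^*,u\rangle$ does not depend on the choice of the $e_i$, and $\mu\ge1/(2\sqrt2\,e)>1/8$. Run the algorithm, answering the first component as in Lemma \ref{lem:chain} and the second by $-\epsilon\mu$. All queries, and the output $z=(x,t)$, have first components orthogonal to $u$. So the answers are those of $S$, and the two residuals are at least $|t+\epsilon\mu|$ and $|t|$. One of these is at least $\epsilon/16$.
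\end{proof}

\begin{remark}
For $\theta_n=\log^{-a}(n+1)$, our bounds leave open whether $E_N=O(1/N)$ when $\kappa=0$ and $a=1$, or when $\kappa>0$ and $1\le a\le2$. The constants obtained from Lemma \ref{lem:key} are large, and we have not tried to optimize them.
\end{remark}

\end{document}
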